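# The second-order term in uniform exponential bounds for the empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\nu_n$ be the normalized empirical process of an i.i.d. sample, indexed by a countable class $\mathfrak F$ of functions bounded by 1. Suppose that the uniform $L^2$ entropy of $\mathfrak F$ is at most a nonincreasing function $H\ge1$ with integrable square root. We prove that, for all $n\ge1$ and $M>0$,
$$\Pr\{\sup_{\mathfrak F}|\nu_n(f)|>M\}\le 2\exp\Big(-\frac{M^2}2+K\int_0^1H(\delta)\log\Big(1+\frac M{\sqrt{H(\delta)}}\Big)d\delta\Big),$$
where $K$ is absolute. Under a growth condition on $H$, the integral is the best possible second term as $M\to\infty$, up to a constant factor. For $H(\delta)=C\delta^{-p}$, the logarithm of the ratio of the worst-case tail to the standard normal tail has exact order $M^{2-2/p}$ if $1<p<2$, $(\log M)^2$ if $p=1$, and $\log M$ if $0<p<1$.

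*Key words and phrases:* empirical process, uniform entropy, exponential bounds, shattering dimension.

## § 1. Introduction

Consider i.i.d. random variables $\xi_1,\xi_2,\dots$ with law $P$ on $(X,\mathfrak A)$. Write $P_n$ for the empirical measure of the first $n$ of them, $Pf:=\int f\,dP$, and $\nu_n:=n^{1/2}(P_n-P)$. Throughout, $\mathfrak F$ is a nonempty class of measurable functions $X\to[-1,1]$, taken to be countable so that suprema are measurable. We use Pollard's notion of entropy [9].

**Definition.** An *empirical measure* is a measure $Q=k^{-1}(\delta_{x_1}+\dots+\delta_{x_k})$, with repetitions allowed. Let $N(\delta,\mathfrak F)$ be the least $m$ such that, for each empirical measure $Q$, the class $\mathfrak F$ is covered by $m$ open $L^2(Q)$ balls of radius $\delta$ with centres in $\mathfrak F$.

Suppose that $C\ge1$, $0<\delta_0\le1$, $0<p<2$ and
$$\log N(\delta,\mathfrak F)\le C\delta^{-p}\qquad(0<\delta\le\delta_0).\tag{1}$$
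For $1<p<2$, Yukich [13, Theorem 1] bounded $\Pr\{\sup_{\mathfrak F}|\nu_n(f)|>M\}$ by $8\exp(-M^2/5)$, for all $n$ and all $M$ beyond a threshold. Related inequalities are due to Alexander [1].

The correct leading term in the exponent is $-M^2/2$, and the question is what must be added to it. Massart [6] showed that $O(M^U)$ suffices for every $U>p(6-p)/(2+p)$; see [12, Theorem 2.14.10]. The bounded differences inequality [7], combined with Dudley's entropy bound, gives $O(M)$. These are the best bounds under (1) that we know of. If $N(\delta,\mathfrak F)$ itself grows polynomially in $1/\delta$, then $O(\log M)$ suffices, and Talagrand [11] obtained sharp bounds in that case. For Gaussian processes with entropy of order $\delta^{-p}$, the corresponding term is $O(M^{2p/(2+p)})$; see Samorodnitsky [10].

We determine the exact order of the second term under (1), for every $p\in(0,2)$. It is smaller than both of the known bounds under (1), and smaller even than the Gaussian one. The reason is that a function bounded by 1 whose variance is close to 1 is nearly two-valued, and a *uniform* entropy condition allows few such functions.

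The results are stated in § 2. The upper bound is proved in § 3 and the lower bound in § 4. The letter $K$ denotes absolute constants, which may change from line to line. We do not compute them.

## § 2. The main theorem and its sharpness

Fix a nonincreasing function $H:(0,1]\to[1,\infty)$ with $J:=\int_0^1\sqrt{H(\delta)}\,d\delta<\infty$, and put
$$\Psi(M):=\int_0^1H(\delta)\log\Big(1+\frac M{\sqrt{H(\delta)}}\Big)\,d\delta .$$

**THEOREM 1.** *There is an absolute constant $K$ with the following property. If*
$$\log N(\delta,\mathfrak F)\le H(\delta)\qquad(0<\delta\le1),\tag{2}$$
*then for every $P$, every $n\ge1$ and all $\lambda,M>0$,*
$$E\exp\big(\lambda\sup_{\mathfrak F}\nu_n(f)\big)\le\exp\big(\lambda^2/2+K\Psi(\lambda)\big),\tag{3}$$
$$\Pr\{\sup_{\mathfrak F}|\nu_n(f)|>M\}\le2\exp\big(-M^2/2+K\Psi(M)\big).\tag{4}$$

**Remark.** We have $\log(1+M)\le\Psi(M)\le JM$, and $\Psi(M)/M$ decreases to $0$ by dominated convergence. Replacing $\Psi(M)$ by $JM$ recovers the bounded differences estimate. Thus (4) improves the order of the second term of that estimate for every $H$. Moreover, if $A:=\int_0^1H(\delta)\,d\delta<\infty$, then (4) gives
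$$\Pr\{\sup_{\mathfrak F}|\nu_n(f)|>M\}\le2(1+M)^{KA}e^{-M^2/2}.$$
So the polynomial prefactor known for Vapnik–Červonenkis classes persists whenever the entropy is integrable.

Let $\bar\Phi$ denote the tail of the standard normal law.

**THEOREM 2.** *Suppose that for some $b\ge2$,*
$$H(\delta/b)\ge2H(\delta)\qquad(0<\delta\le1).\tag{5}$$
*Then there are a probability space and a countable class $\mathfrak F$ with $\sup_{\mathfrak F}|f|\equiv1$, satisfying (2), such that for every $M\ge J$,*
$$\liminf_{n\to\infty}\Pr\{\sup_{\mathfrak F}\nu_n(f)>M\}\ge c\,\bar\Phi(M)\exp(c\Psi(M)).$$
*Here $c>0$ depends only on $b$.*

**COROLLARY 3.** *Fix $C\ge1$, $0<\delta_0\le1$ and $0<p<2$. Let $T(M)$ be the supremum of $\Pr\{\sup_{\mathfrak F}|\nu_n(f)|>M\}$ over all $n$, all probability spaces and all countable classes bounded by 1 that satisfy (1). As $M\to\infty$,*
$$\log\frac{T(M)}{\bar\Phi(M)}\asymp\begin{cases}M^{2-2/p},&1<p<2,\\ (\log M)^2,&p=1,\\ \log M,&0<p<1,\end{cases}$$
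*with constants depending only on $C,\delta_0,p$.*

*Proof.* For $H(\delta)=C\delta^{-p}$, the substitution $u=M/\sqrt{H(\delta)}$ gives
$$\Psi(M)=\frac2p\,C^{1/p}M^{2-2/p}\int_0^{M/\sqrt C}u^{2/p-3}\log(1+u)\,du,$$
which has the stated order in each case. This $H$ satisfies (5), so Theorem 2 gives the lower bound. For the upper bound, apply Theorem 1 with $H(\delta)=C\min(\delta,\delta_0)^{-p}$. This increases $\Psi(M)$ by at most $C\delta_0^{-p}\log(1+M)$. Finally, $e^{-M^2/2}\le K(1+M)\bar\Phi(M)$. ∎

In the notation $p=2-\varepsilon$, $0<\varepsilon<1$, of [13], the optimal power of $M$ is therefore $(2-2\varepsilon)/(2-\varepsilon)$. Note that $2-2/p<2p/(2+p)$ for $0<p<2$.

**EXAMPLE 2.1.** A Hölder ball of order $\alpha>d/2$ on $[0,1]^d$, consisting of functions bounded by 1, is separable in the sup norm and satisfies (1) with $p=d/\alpha$ [4]. For every $P$ and $n$, the second term in (4) is then $O(M^{2-2\alpha/d})$ if $\alpha<d$, and $O(\log M)$ if $\alpha>d$.

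Theorem 1 also refines the bounded law of the iterated logarithm noted in [13].

**COROLLARY 4.** *Assume (2) and put $\ell_n:=(2\log\log n)^{1/2}$. There is an absolute constant $K'$ such that, almost surely, for all large $n$,*
$$\sup_{\mathfrak F}|\nu_n(f)|\le\ell_n+K'\Psi(\ell_n)/\ell_n.$$

*Proof.* The sequence $S_n:=n^{1/2}\sup_{\mathfrak F}|\nu_n(f)|$ is a submartingale. By Doob's inequality and (3) for $\pm\mathfrak F$, the right side of (4) also bounds $\Pr\{\max_{m\le n}S_m>Mn^{1/2}\}$. With $K$ as in Theorem 1, take
$$n_k:=\lceil e^{k/\log k}\rceil,\qquad a_k:=(2\log k)^{1/2},\qquad M_k:=a_k+(2K+4)\Psi(a_k)/a_k.$$
For large $k$ we have $\Psi(M_k)\le2\Psi(a_k)$. The bound at $(n_k,M_k)$ is then at most $2k^{-1}a_k^{-4}$, which is summable. Also $n_k/n_{k-1}=1+O(a_k^{-2})$, and for large $k$ and $n_{k-1}<n\le n_k$ we have $0\le a_k-\ell_n=O(\ell_n^{-1}\log\ell_n)$. The Borel–Cantelli lemma and the Remark finish the proof. ∎

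## § 3. Proof of Theorem 1

As in [10] and [11], we cut the class into small pieces and compare each piece with its centre. The number of pieces and the oscillation on each are controlled by a packing bound for nearly two-valued functions. We obtain that bound by adapting the method of Mendelson and Vershynin [8]. Three facts and four lemmas precede the proof.

A set is *$u$-separated* if its distinct elements are at distance at least $u$. A class has *property (H)* if, for each $\delta\in(0,1]$ and each empirical measure $Q$, its $2\delta$-separated subsets in $L^2(Q)$ have at most $e^{H(\delta)}$ elements. Condition (2) implies property (H). The property passes to subclasses, to translates by a fixed function, and to images under 1-Lipschitz maps $\mathbb R\to\mathbb R$.

Given points $x_1,\dots,x_n$ with empirical measure $Q$, write $Z(g):=n^{-1/2}\sum_ie_ig(x_i)$, where the $e_i$ are independent random signs.

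**FACT 3.1.** Let $\mathfrak G$ be a finite class of functions bounded by 1. The following inequalities are standard.

(a) *Bounded differences* [7]: $\log Ee^{\lambda\max\nu_n(g)}\le\lambda E\max\nu_n(g)+\lambda^2/2$.

(b) *Symmetrization* [12, Lemma 2.3.1]: $E\max|\nu_n(g)|\le2E\max|Z(g)|$, where $x_i=\xi_i$.

(c) *Dudley's bound* [12, Corollary 2.2.8]: if $D(u)$ is the largest size of a $u$-separated subset of $\mathfrak G$ in $L^2(Q)$, then
$$E\max_{\|g-g'\|_{L^2(Q)}\le r}|Z(g-g')|\le K\int_0^r\sqrt{\log D(u)}\,du.$$
In particular, property (H) gives $E\max|Z(g)|\le KJ$.

(d) *Efron–Stein* [2, Chapter 3]: $\operatorname{Var}\max|Z(g)|\le4\max Qg^2$.

(e) *Bousquet's inequality* [3]: if $Pg=0$ and $Pg^2\le\sigma^2$ for all $g$, and $S:=\max_g\sum_{i\le n}g(\xi_i)$, then
$$\log Ee^{t(S-ES)}\le(e^t-1-t)(n\sigma^2+2ES)\qquad(t\ge0).$$

For fixed $\lambda>0$ let $\psi(x):=x\log(1+\lambda/\sqrt x)$, so that $\Psi(\lambda)=\int_0^1\psi(H(\delta))\,d\delta$. The function $\psi$ is increasing. It is subadditive because $\psi(x)/x$ is decreasing.

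**FACT 3.2.** (a) If $0<x\le\lambda^2$ and $I:=\lceil\log_2(\lambda^2/x)\rceil$, then $\lambda^22^{-I}\le x$ and $x(I+1)\le K\psi(x)$.

(b) If $0\le\eta\le1$ and $H\ge\lambda^2$ on $(0,\eta)$, then
$$\max(\lambda^2\eta,\ \lambda\eta J)\le\lambda\int_0^\eta\sqrt{H(\delta)}\,d\delta\le2\Psi(\lambda).$$

Part (a) is immediate. Part (b) follows from the monotonicity of $H$ and from $\log(1+u)\ge u/2$ on $[0,1]$.

**Definition.** A class $\mathfrak G$ *$t$-shatters* a finite set $\sigma$ at levels $y:\sigma\to\mathbb R$ if, for each $\tau\subset\sigma$, some $g\in\mathfrak G$ satisfies $g\ge y+t$ on $\tau$ and $g\le y$ on $\sigma\setminus\tau$. Let $v(t,\mathfrak G)$ be the supremum of the sizes of the $t$-shattered sets.

**FACT 3.3.** (a) Property (H) implies $v(t,\mathfrak G)\le8H(t/4)$ for $0<t\le1$.

(b) If $\phi$ is nondecreasing and $L$-Lipschitz, then $v(t,\phi\circ\mathfrak G)\le v(t/L,\mathfrak G)$.

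For (a), a shattered set of size $v$ has at least $e^{v/8}$ subsets at mutual Hamming distance at least $v/4$, by the Varshamov–Gilbert bound. The corresponding functions are $t/2$-separated for the uniform measure on that set. For (b), choose one function for each $\tau$. Take as the new level at $x$ the largest value $g(x)$ among the functions chosen for sets $\tau\not\ni x$.

**LEMMA 3.4.** *Let $U,U'$ be i.i.d. with values in $[0,1]$, and let $L\ge1$ be an integer. If $E(U-U')^2>13L^{-2}\Pr\{0<U<1\}$, then for some integer $0\le j<L$,*
$$\Pr\{U\le j/L\}^{1/2}+\Pr\{U\ge(j+1)/L\}^{1/2}>1.$$

*Proof.* Call the two probabilities $\alpha_j$ and $\beta_j$, and put $\rho:=\Pr\{0<U<1\}$. If the conclusion fails, then for every $j$,
$$2\sqrt{\alpha_j\beta_j}\le1-\alpha_j-\beta_j=\Pr\{j/L<U<(j+1)/L\}.$$
Hence $\sum_j\sqrt{\alpha_j\beta_j}\le\rho/2$. Counting the complete and incomplete grid intervals between $U$ and $U'$ gives
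$$L(U'-U)_+\le\sum_j1_{\{U\le j/L,\ U'\ge(j+1)/L\}}+1_{\{0<U<1\}}+1_{\{0<U'<1\}}.$$
The right side has $L^2$ norm at most $\rho/2+2\sqrt\rho\le\frac52\sqrt\rho$. So $E(U-U')^2\le\frac{25}2\rho L^{-2}$, a contradiction. ∎

The next lemma, for $q=1$, is the entropy theorem of [8]. What matters here is that the separation contains the factor $\sqrt q$ while the shattering scale does not.

**LEMMA 3.5.** *Let $Q$ be any probability measure and $0<t,q\le1$. Let $\mathfrak G$ be a class of measurable $[0,1]$-valued functions with $Q\{0<g<1\}\le q$ for all $g\in\mathfrak G$. Every finite nonempty $A\subset\mathfrak G$ that is $t\sqrt q$-separated in $L^2(Q)$ satisfies*
$$\log|A|\le K\,v(t/12,\mathfrak G)\log\frac2{tq}.$$

*Proof.* We may assume $\ell:=\log|A|\ge\log2$. Draw $m:=\lceil24\ell/(t^2q)\rceil$ independent points $x_i$ from $Q$. By Chernoff's bounds, the conditions
$$\sum_i(g-g')^2(x_i)>mt^2q/2,\qquad\#\{i:0<g(x_i)<1\}\le2mq\tag{6}$$
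fail for some distinct $g,g'\in A$ with probability at most
$$\tfrac12|A|^2e^{-mt^2q/8}+|A|e^{-mq/3}<1.$$
Fix points satisfying (6), and regard $A$ as a subset of $[0,1]^m$.

Let $L:=\lceil11/t\rceil\le12/t$. For nonempty $B\subset A$, let $S(B)$ count the pairs $(\sigma,y)$ that are $1/L$-shattered by $B$, where $\sigma\subset\{1,\dots,m\}$ and $y:\sigma\to\{0,1/L,\dots,(L-1)/L\}$. The empty pair is included. We show by induction on $|B|$ that
$$S(B)\ge|B|^{1/2}.\tag{7}$$
This is clear if $|B|=1$. Otherwise let $a,a'$ be independent and uniform on $B$. By (6),
$$\sum_iE(a_i-a_i')^2>mt^2q/4>26mqL^{-2}\ge13L^{-2}\sum_i\Pr\{0<a_i<1\}.$$
Lemma 3.4 provides $i$ and $j$ such that the disjoint sets
$$B_-:=\{a\in B:a_i\le j/L\},\qquad B_+:=\{a\in B:a_i\ge(j+1)/L\}$$
satisfy $|B_-|^{1/2}+|B_+|^{1/2}>|B|^{1/2}$. In particular, both are nonempty.

A pair involving the coordinate $i$ has $y(i)<j/L$ if $B_-$ shatters it, and $y(i)>j/L$ if $B_+$ does. So a pair shattered by both sets does not involve $i$. Adjoining $i$ to it at level $j/L$ gives a pair shattered by $B$ and by neither $B_-$ nor $B_+$. Therefore $S(B)\ge S(B_-)+S(B_+)$, which proves (7).

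Let $v:=v(t/12,\mathfrak G)$, which we may assume finite. Distinct coordinates in a shattered set correspond to distinct points of $X$, so such a set has size at most $v$. By (7), $v\ge1$ and
$$e^{\ell/2}\le\sum_{r\le v}\frac{(mL)^r}{r!}\le\big(e\max(1,mL/v)\big)^v.$$
Since $mL\le312\ell/(t^3q)$, the ratio $z:=\ell/v$ satisfies $z\le2+2\log^+(312z/(t^3q))$. Hence $z\le K\log(2/(tq))$. ∎

We next bound a penalized Rademacher process. Such "offset" processes, with a quadratic penalty, are used for localization in [5].

**LEMMA 3.6.** *Let $\mathfrak G$ be a finite class of $[0,1]$-valued functions with property (H). For all points $x_1,\dots,x_n$ and all $\lambda>0$,*
$$R(\mathfrak G):=E\max_{\mathfrak G}\big(\lambda|Z(g)|-\lambda^2Qg\big)\le K\Psi(\lambda).$$

*Proof.* Restrict all functions to the points $x_i$. Put $\eta:=\sup\{\delta:H(\delta)\ge\lambda^2\}$, with $\sup\emptyset=0$. If $\eta\ge1/4$, Facts 3.1(c) and 3.2(b) give the result. So assume $\eta<1/4$. Then $\lambda>1$.

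Let $\mathfrak G'$ be a maximal $4\eta$-separated subset of $\mathfrak G$ in $L^2(Q)$, with $\mathfrak G'=\mathfrak G$ if $\eta=0$. In either case property (H) gives $\log|\mathfrak G'|\le\lambda^2$. By the same two facts,
$$R(\mathfrak G)\le R(\mathfrak G')+K\lambda\int_0^{4\eta}\sqrt{H(u/2)}\,du+4\lambda^2\eta\le R(\mathfrak G')+K\Psi(\lambda).$$
By Fact 3.3(a) and the inequality $2^{v(t,\mathfrak G')}\le|\mathfrak G'|$,
$$v(t,\mathfrak G')\le8\min(H(t/4),\lambda^2).\tag{8}$$
For $k\ge1$ define
$$d_k:=\min(H(2^{-k-7}),\lambda^2),\qquad D_k:=\tfrac23\sum_{j\ge0}3^{-j}d_{k+j}\in[1,\lambda^2].$$

Cut each $g\in\mathfrak G'$ into the layers $g_k:=\min(1,(2^kg-1)_+)$, and put $q_k(g):=Q\{g>2^{-k}\}$. Then $g=\sum_{k\ge1}2^{-k}g_k$ and $\sum_{k\ge1}2^{-k}q_k(g)\le2Qg$. Consequently
$$R(\mathfrak G')\le\sum_{k\ge1}2^{-k}R_k,\qquad R_k:=E\max_{\mathfrak G'}\big(\lambda|Z(g_k)|-\tfrac12\lambda^2q_k(g)\big).\tag{9}$$

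Fix $k$ and let $I:=\lceil\log_2(\lambda^2/D_k)\rceil$. For $0\le i\le I$, let $Y_i$ be the maximum of $|Z(g_k)|$ over those $g\in\mathfrak G'$ with $q_k(g)\le2^{-i}$, or $0$ if there are none. These layers have $L^2(Q)$ norm at most $2^{-i/2}$, and Lemma 3.5 applies to them with $q=2^{-i}$. For $2^{-j-1}<t\le2^{-j}$, their shattering dimension at scale $t/12$ is at most $8d_{k+j}$, by Fact 3.3(b) and (8). Dudley's bound and the Cauchy–Schwarz inequality give
$$2^{i/2}EY_i\le1+K\sum_{j\ge0}2^{-j}\sqrt{d_{k+j}(j+1)(i+1)}\le K\sqrt{D_k(I+1)}.$$
Also $2^i\operatorname{Var}Y_i\le4$, by Fact 3.1(d).

If $2^{-i-1}<q_k(g)\le2^{-i}$ with $i<I$, the expression maximized in $R_k$ is at most
$$\lambda Y_i-\lambda^22^{-i}/4\le2^iY_i^2.$$
If $q_k(g)\le2^{-I}$, it is at most $\lambda Y_I\le2^IY_I^2+D_k$. Thus, by Fact 3.2(a),
$$R_k\le D_k+2\max_{i\le I}2^i(EY_i)^2+2\sum_{i\le I}2^i\operatorname{Var}Y_i\le KD_k(I+1)\le K\psi(D_k).$$

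For $0<x\le\lambda^2$ we have $\psi(3^{-j}x)\le(j+1)3^{-j}\psi(x)$, because $\log(1+\lambda/\sqrt x)\ge\frac12\log3$. By subadditivity and (9),
$$R(\mathfrak G')\le K\sum_{j\ge0}(j+1)(2/3)^j\sum_{k\ge1}2^{-k-j}\psi(d_{k+j})\le K\sum_{k\ge1}2^{-k}\psi(H(2^{-k-7})).$$
The last sum is at most $K\Psi(\lambda)$, since $\psi\circ H$ is nonincreasing. ∎

**LEMMA 3.7.** *Let $\mathfrak G$ be a finite class of measurable $[-1,1]$-valued functions with property (H), and suppose that $P|g|\le r$ for all $g\in\mathfrak G$. For $0<\mu\le\sqrt n/4$,*
$$E\max_{\mathfrak G}|\nu_n(g)|\le K\big(\mu r+\Psi(\mu)/\mu\big).$$

*Proof.* By treating positive and negative parts separately, we may assume $g\ge0$. Call the left side $\Delta$. Symmetrize, and apply Lemma 3.6 with $\lambda=\mu$ conditionally on the sample:
$$\Delta\le K\Psi(\mu)/\mu+2\mu E\max P_ng\le K\Psi(\mu)/\mu+2\mu r+2\mu n^{-1/2}\Delta.$$
The last term is at most $\Delta/2$. ∎

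**Proof of Theorem 1.** Inequality (4) follows from (3) for $\mathfrak F$ and $-\mathfrak F$, by Markov's inequality with $\lambda=M$. By monotone convergence, it suffices to prove (3) for a finite class $\mathfrak F$ with property (H).

Let $\theta\in(0,1/16]$ be an absolute constant, to be chosen at the end. Constants depending on $\theta$ are written $K_\theta$. Put $s:=\lambda/\sqrt n$ and $V:=H(\theta/48)$.

If $s\ge4$, then $\lambda\nu_n(f)\le2\lambda\sqrt n\le\lambda^2/2$, and (3) is trivial. If $V\ge\lambda^2$, then $\lambda J\le K_\theta\Psi(\lambda)$ by Fact 3.2(b), and (3) follows from Fact 3.1(a)–(c). So assume $s<4$ and $V<\lambda^2$, and let $I:=\lceil\log_2(\lambda^2/V)\rceil$. Since $\Psi(\lambda)\ge(\theta/48)\psi(V)$, Fact 3.2(a) gives
$$V(I+1)\le K_\theta\Psi(\lambda).\tag{10}$$

*Step 1: a single function.* Define
$$u(f):=P(1-f^2),\qquad\Lambda(f):=\log Pe^{s(f-Pf)},\qquad\kappa:=e^{-8}/2.$$
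The function $y\mapsto e^{sy}-\frac12s^2e^{-s}y^2$ is convex on $[-1,1]$. Hence, on that interval,
$$e^{sy}\le\cosh s+y\sinh s-\tfrac12s^2e^{-s}(1-y^2).$$
The number $\cosh s+(Pf)\sinh s$ is at most $e^s$. By Hoeffding's lemma it is also at most $\exp(sPf+s^2/2)$. It follows that
$$Pe^{sf}\le\exp(sPf+s^2/2)\big(1-\kappa s^2u(f)\big),$$
and so $n\Lambda(f)\le\lambda^2/2-\kappa\lambda^2u(f)$.

Split $\mathfrak F$ into the classes $\mathfrak F_i:=\{f:2^{-i-1}<u(f)\le2^{-i}\}$ for $0\le i<I$, and $\mathfrak F_I:=\{f:u(f)\le2^{-I}\}$. Fix $i\le I$ and write $q:=2^{-i}$. Since $\lambda^22^{-I}\le V$,
$$n\Lambda(f)\le\lambda^2/2-\kappa\lambda^2q/2+V\qquad(f\in\mathfrak F_i).\tag{11}$$

*Step 2: a partition of $\mathfrak F_i$.* Let $\bar f$ be $f/(1-\theta)$ truncated to $[-1,1]$. Then $|f-\bar f|\le\min(\theta,1-|f|)$. For $f\in\mathfrak F_i$ we have $P(1-|f|)\le q$, and therefore
$$P(f-\bar f)^2\le\theta q,\qquad P\{|\bar f|<1\}\le q':=\min(1,q/\theta).$$
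The functions $(1+\bar f)/2$, $f\in\mathfrak F_i$, form a class with property (H). Take a maximal $\theta\sqrt{q'}$-separated subset of this class in $L^2(P)$. By Lemma 3.5 and Fact 3.3(a), its size is at most $\exp(K_\theta V(I+1))$.

We obtain a partition of $\mathfrak F_i$ into at most that many pieces. Each piece $A$ has a centre $f_0\in A$ such that
$$P(f-f_0)^2\le16\theta q\qquad(f\in A).\tag{12}$$
For $y,z\in[-1,1]$,
$$|y-z|\le1-yz=\tfrac12\big[(1-y^2)+(1-z^2)+(y-z)^2\big].$$
Hence we also have
$$P|f-f_0|\le2q\qquad(f\in A).\tag{13}$$

*Step 3: a change of measure on each piece.* Let $d\tilde P:=e^{sf_0}dP/Pe^{sf_0}$. This density is at most $e^8$. Write $\tilde E$ for expectation when the sample has law $\tilde P$, and put
$$W:=\max_{f\in A}\sqrt n\,(P_n-\tilde P)(f-f_0)\ge0.$$
By Jensen's inequality, $\log Pe^{sf}\ge\log Pe^{sf_0}+s\tilde P(f-f_0)$. So for $f\in A$,
$$\begin{aligned}\lambda\nu_n(f)&=n\Lambda(f)+nsP_nf-n\log Pe^{sf}\\&\le n\Lambda(f)+\big[nsP_nf_0-n\log Pe^{sf_0}\big]+\lambda W.\end{aligned}$$
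The bracket is the logarithm of $d\tilde P^n/dP^n$. Together with (11), this gives
$$E\exp\big(\lambda\max_A\nu_n(f)\big)\le\exp\big(\lambda^2/2-\kappa\lambda^2q/2+V\big)\,\tilde Ee^{\lambda W}.\tag{14}$$

Apply Fact 3.1(e) under $\tilde P$ to the functions $(f-f_0-\tilde P(f-f_0))/4$, with $t=4s<16$. By (12),
$$\log\tilde Ee^{\lambda W}\le K(\lambda\tilde EW+\theta\lambda^2q).$$
Next apply Lemma 3.7 under $\tilde P$ to the functions $(f-f_0)/2$, with $\mu=\theta\lambda\le\sqrt n/4$. By (13) we may take $r=e^8q$. Since $\Psi$ is increasing, we obtain
$$\log\tilde Ee^{\lambda W}\le K_0\big(\theta\lambda^2q+\Psi(\lambda)/\theta\big),$$
where $K_0$ is absolute and does not depend on $\theta$.

Now choose $\theta:=\min(1/16,\kappa/(2K_0))$. The right side of (14) is then at most $\exp(\lambda^2/2+V+K\Psi(\lambda))$. There are at most $(I+1)\exp(KV(I+1))$ pieces in all. Summing over them and using (10) proves (3). ∎

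## § 4. Proof of Theorem 2

*The class.* Let $P$ be the uniform law on $X:=\{-1,1\}\times[0,1)$. For $k\ge1$ now put $d_k:=\lceil H(2^{-k})\rceil$. Let $\mathfrak C_k$ consist of the unions of at most $d_k$ intervals $[a,a')\subset[0,1)$ with rational endpoints, including the empty set. For a number $\alpha\in(0,1)$ to be chosen, let $\mathfrak F$ consist of the functions
$$f(e,x)=e\Big(1-\alpha\sum_{k\ge1}2^{-k}1_{A_k}(x)\Big),\qquad A_k\in\mathfrak C_k,$$
with all but finitely many $A_k$ empty. This class is countable, and $\sup_{\mathfrak F}|f|\equiv1$.

*Its entropy.* The family $\mathfrak C_k$ shatters no set of more than $2d_k$ points. Fix $m\ge1$ and an empirical measure $Q$. For $k\le m$, Lemma 3.5 with $q=1$ shows that the indicators of $\mathfrak C_k$ have a $4^{k-m}$-net in $L^2(Q)$ of size at most $\exp(Kd_k(m-k+1))$.

Replace $A_k$ by a member of this net for $k\le m$, and by the empty set for $k>m$. This changes $f$ by less than $3\alpha2^{-m}$ in $L^2(Q)$. By (5), $H(2^{-k})\le2^{-\lfloor(m-k)/\log_2b\rfloor}H(2^{-m})$ for $k\le m$. Hence
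$$\log N(3\alpha2^{-m},\mathfrak F)\le K\sum_{k\le m}d_k(m-k+1)\le K_bH(2^{-m}),$$
where $K_b$ depends only on $b$.

Choose an integer $r\ge1$ with $2^r\ge K_b$, and set $\alpha:=b^{-r}/6$. For $\delta>\alpha$, one ball covers $\mathfrak F$. For $\delta\le\alpha$, take the least $m$ with $3\alpha2^{-m}\le\delta$. Then $2^{-m}>b^r\delta$, so by (5),
$$\log N(\delta,\mathfrak F)\le K_bH(b^r\delta)\le H(\delta).$$
Thus (2) holds.

*The Gaussian limit.* Let $W$ be Gaussian white noise on $[0,1)$. Put $\zeta:=W([0,1))$ and $B(A):=|A|\zeta-W(A)$, where $|A|$ is Lebesgue measure. The process $B$ is independent of the standard normal variable $\zeta$. Every $f\in\mathfrak F$ has mean zero, so the finite-dimensional laws of $\nu_n$ converge to those of
$$G(f)=\zeta\Big(1-\alpha\sum_k2^{-k}|A_k|\Big)+\alpha\sum_k2^{-k}B(A_k).\tag{15}$$

Fix $M\ge J$, and take $\lambda=M$ in the definition of $\psi$. Since $H\le d_k$ on $(2^{-k},2^{-k+1}]$, we can choose $m$ with
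$$\sum_{k\le m}2^{-k}\psi(d_k)\ge\Psi(M)/2.\tag{16}$$
For $k\le m$, let $r_k\ge2$ be an integer, to be specified below. Divide $[0,1)$ into $d_k$ equal blocks, and each block into $r_k$ equal intervals. Allow only those $A_k$ that consist of one interval from each block, and take $A_k=\emptyset$ for $k>m$. This defines a finite subclass $\mathfrak F'$, in which $|A_k|=1/r_k$ for $k\le m$.

Let $Y_k$ be the maximum of $B(A_k)$ over the allowed sets, and put $y_k:=(d_kr_k^{-1}\log r_k)^{1/2}$. The average of $B(A_k)$ over these sets is zero, so $Y_k\ge0$. The mean of $Y_k$ is $(d_k/r_k)^{1/2}$ times the expected maximum of $r_k$ independent standard normal variables, so $EY_k\ge y_k/K$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y_k\le1/r_k\le2y_k^2$. Hence $\|Y_k\|_2\le KEY_k$.

Put $Y:=\sum_{k\le m}2^{-k}Y_k$ and $y:=\sum_{k\le m}2^{-k}y_k$. By the Minkowski and Paley–Zygmund inequalities, there is an absolute $\rho\in(0,1)$ such that, whatever the $r_k$,
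$$\Pr\{Y\ge\rho y\}\ge\rho.\tag{17}$$

*The choice of $r_k$.* Let $r_k$ be the least integer $\ge2$ with $r_k\log r_k\ge4M^2/(\rho^2d_k)$. We claim that
$$M/r_k\le\rho y_k/2,\qquad My_k\ge\psi(d_k)/K.\tag{18}$$
The first inequality restates the condition on $r_k$. If $r_k=2$, the second follows from $\psi(d_k)\le M\sqrt{d_k}$. If $r_k>2$, minimality gives $r_k\log r_k\le KM^2/d_k$, and so $My_k\ge d_k(\log r_k)/K$. Since $r_k^2\ge M^2/d_k$, we have $1+M/\sqrt{d_k}\le1+r_k\le r_k^2$, and the claim follows.

By (16) and (18), there is $c=c(b)\in(0,\rho]$ such that $z:=c\Psi(M)/M$ satisfies $z\le\alpha\rho y/2$. Also $z\le J\le M$.

Put $\beta:=\sum_{k\le m}2^{-k}/r_k\le1/2$. By (18), $M\beta\le\rho y/2$. On the event $\{\zeta>M-z,\ Y\ge\rho y\}$, formula (15) gives
$$\max_{\mathfrak F'}G(f)=\zeta(1-\alpha\beta)+\alpha Y>M-z-\alpha\beta M+\alpha\rho y\ge M.$$
By the central limit theorem on $\mathfrak F'$, the independence of $\zeta$ and $Y$, and (17),
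$$\liminf_{n\to\infty}\Pr\{\sup_{\mathfrak F}\nu_n(f)>M\}\ge\rho\,\bar\Phi(M-z)\ge\rho\,e^{Mz-z^2/2}\,\bar\Phi(M)\ge\rho\,e^{c\Psi(M)/2}\,\bar\Phi(M).$$
Replacing $c$ by $c/2$ completes the proof. ∎
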